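\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem*{TheoremA}{Theorem A}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\sym}[1]{\mathcal S^{#1}}
\newcommand{\psd}[1]{\mathcal S_+^{#1}}
\newcommand{\rad}[1]{\mathbb R^{#1}}
\newcommand{\R}{\mathcal R}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{\Large Bad right hand sides in semidefinite programming:\\ a dimension count and normal forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

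\begin{document}
\maketitle

\begin{abstract}
A semidefinite system is badly behaved if some linear objective has a finite supremum over it that no dual solution matches. Pataki characterized these systems by excluded matrices, one right hand side at a time. We extend his theorem to the interval of right hand sides between two maximum rank slacks. The interval contains a bad one exactly when an endpoint has an excluded matrix, or a certain space of matrices has too small a dimension.

We also give normal forms that tell which left hand sides are well behaved for \emph{every} right hand side, and we determine when good behavior survives small perturbations. For example, suppose the feasible set is bounded and has more than one point, and the data matrices have no common null vector. Then either Slater's condition holds, or an arbitrarily small change of the right hand side alone makes the system badly behaved.

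As an application, we find all linear images of the semidefinite cone that remain closed whenever one more coordinate is added.
\end{abstract}

\section{Introduction. Main results}

In linear programming, a finite optimal value is always certified by a dual solution. Semidefinite programs (SDPs) offer no such guarantee. Consider the pair
\[
\begin{array}{rl}
\sup & \sum_{i=1}^m c_ix_i\\
s.t. & \sum_{i=1}^m x_iA_i\preceq B,
\end{array}
\qquad\qquad
\begin{array}{rl}
\inf & B\bullet Y\\
s.t. & A_i\bullet Y=c_i\ \ (i=1,\dots,m),\quad Y\succeq0 .
\end{array}
\]
Here $m\ge1$, all matrices are real, symmetric and of order $n$, $S\preceq T$ means that $T-S$ is positive semidefinite (psd), and $S\bullet T=\operatorname{trace}(ST)$.

Following Pataki \cite{P17,P19}, we call a feasible system
\begin{equation}\label{P}\tag{$P_B$}
\sum_{i=1}^m x_iA_i\preceq B
\end{equation}
\emph{badly behaved} if, for some $c$, the supremum is finite and is not the value of any dual feasible $Y$. Otherwise it is \emph{well behaved}. We mostly keep the $A_i$ fixed, write $L$ for their linear span, and simply say that $B$ is \emph{feasible}, \emph{bad} or \emph{good}. Bad and good right hand sides are feasible by definition.

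How does the behavior depend on $B$? Two examples show that it is hard to guess.

\begin{Example}\label{ex1}
The system
\[
x_1\mat{1&0\\0&-1}\preceq B
\]
is a pair of linear inequalities when $B$ is diagonal, so $B=0$ and $B=I$ are good. Between them lies $B=\frac12\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$, which is bad. Indeed, the only feasible point is then $x_1=0$. A psd $Y$ with $B\bullet Y=0$ has all entries equal, so it violates the constraint $y_{11}-y_{22}=1$ in the dual of $\sup x_1$.
\end{Example}

\begin{Example}\label{ex2}
The system
\[
x_1\mat{1&0&0\\0&0&0\\0&0&0}+x_2\mat{0&1&0\\1&1&0\\0&0&-1}+x_3\mat{0&0&1\\0&0&1\\1&1&0}\preceq B
\]
looks more dangerous. No combination of its matrices is positive definite, and they have the off-diagonal entries typical of pathological SDPs. Yet we will see that it has no bad right hand side.
\end{Example}

For a single $B$, the answer is known. A \emph{slack} of $B$ is a psd matrix in $B+L$. Let $J_r=I_r\oplus0$, and let $\R(\cdot)$ denote the range.

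\begin{TheoremA}[Pataki {\cite[Theorems 1 and 2]{P19}}]
Suppose $J_r$ is a maximum rank slack of $B$, and partition matrices so that the leading block has order $r$. Then $B$ is bad if and only if $L$ contains an \emph{excluded matrix}
\[
V=\mat{V_{11}&V_{12}\\V_{12}^T&V_{22}},\qquad V_{22}\succeq0,\quad \R(V_{12}^T)\not\subseteq\R(V_{22}).
\]
Moreover, $B$ is good if and only if both of the following hold:
\begin{itemize}
\item[(G1)] some matrix $0\oplus U_{22}$ with $U_{22}\succ0$ is orthogonal to $L$;
\item[(G2)] every $V\in L$ with $V_{22}=0$ has $V_{12}=0$.
\end{itemize}
\end{TheoremA}

To use Theorem A on a family of right hand sides, one would have to inspect infinitely many maximum rank slacks. Example \ref{ex1} shows that the smallest and largest members of the family are not enough. Our first result says that one dimension count supplies what is missing.

\begin{Assumption}\label{ass}
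We have $0\le r\le t\le n$, and each of $J_r$ and $J_t$ is a maximum rank slack of itself.
\end{Assumption}

Any two feasible matrices $B_0\preceq B_1$ give such a pair. The ranges of their maximum rank slacks are nested, so a congruence turns these ranges into those of $J_r$ and $J_t$. Whether a psd matrix is a maximum rank slack of itself depends only on its range.

Partition matrices into $3\times3$ blocks, with diagonal blocks of order $r$, $t-r$ and $n-t$. Let $L_t$ consist of the $V\in L$ whose last block row and column vanish, and set
\[
h=\dim\{\,V_{22}: V\in L_t\,\},\qquad
q=\dim\sum_{V\in L_t}\bigl(\R(V_{21})+\R(V_{22})\bigr).
\]
Both numbers can be found by Gaussian elimination. We write $\tau(q)=q(q+1)/2$.

\begin{Theorem}\label{thm-interval}
Under Assumption \ref{ass}, there is a bad $B$ with $J_r\preceq B\preceq J_t$ if and only if at least one of the following holds.

{\bf Endpoint condition:} $L$ contains an excluded matrix for $J_r$ or for $J_t$.

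{\bf Dimension condition:} $h\le\tau(q)-2$.
\end{Theorem}

When $r=t$ we have $h=q=0$, and Theorem \ref{thm-interval} becomes the excluded matrix characterization of Theorem A. In Example \ref{ex1}, with $r=0$ and $t=2$, we have $h=1$ and $q=2$, so the Dimension condition detects a bad right hand side. Some assumption on the endpoints is needed for so simple a test: for arbitrary intervals the question is NP-hard, even when both endpoints are known to be good (Proposition \ref{prop-hard}).

Next we let $B$ range over all symmetric matrices. To \emph{reformulate} $A_1,\dots,A_m$ means to replace them by an invertible linear combination of them, and to apply a congruence $A_i\mapsto T^TA_iT$ with $T$ invertible. Let $\T_q$ be the space of symmetric matrices of order $q$ with zero trace; for $q\le1$ it is the zero space.

\begin{Theorem}\label{thm-all}
Every feasible right hand side is good if and only if the $A_i$ have a reformulation
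\begin{equation}\label{good}
A_i=\mat{F_i&0&0\\0&0&0\\0&0&0}\ \ (i\le k),\qquad
A_i=\mat{F_i&G_i&0\\G_i^T&H_i&0\\0&0&0}\ \ (i>k),
\end{equation}
in which the identity is a linear combination of $F_1,\dots,F_k$, and $H_{k+1},\dots,H_m$ is a basis of some $\T_q$. Any of the diagonal blocks may have order zero.

Some right hand side is bad if and only if the $A_i$ have a reformulation
\begin{equation}\label{bad}
A_i=\mat{F_i&G_i\\G_i^T&0}\ \ (i\le k),\qquad
A_i=\mat{F_i&G_i\\G_i^T&H_i}\ \ (i>k),
\end{equation}
in which $k\ge1$, $G_1\ne0$, and $H_{k+1},\dots,H_m$ is a basis of some $\T_s$. In that case $J_{n-s}$ is bad for \eqref{bad}, and $\tau(s)\le m$.
\end{Theorem}

Example \ref{ex2} is already in the form \eqref{good}. This form is very restrictive. For instance, if $L$ has no nonzero psd matrix and no common null vector, then some right hand side is bad unless $L$ is a hyperplane.

Our third result is local. Recall that $B$ satisfies \emph{Slater's condition} if it has a positive definite slack. Theorem A shows that many systems are well behaved without this condition. Very few of them stay so under perturbation.

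\begin{Theorem}\label{thm-local}
Suppose the $A_i$ are linearly independent and $J_r$ is a maximum rank slack of $B$. Let $H_i$ be the trailing principal block of $A_i$ of order $n-r$. Consider the statements:
\begin{itemize}
\item[(a)] some neighborhood of $B$ contains no bad right hand side;
\item[(b)] some neighborhood of $(A_1,\dots,A_m,B)$ contains no badly behaved system;
\item[(c)] either $r=n$, or $H_1,\dots,H_m$ is a basis of $\{H: H\bullet U=0\}$ for some $U\succ0$.
\end{itemize}
Then (b) and (c) are equivalent. If the feasible set of \eqref{P} is bounded and $A_1,\dots,A_m,B$ have no common null vector, then all three are equivalent.
\end{Theorem}

The second alternative in (c) forces the feasible set to be a single point, and $m+1$ to be a triangular number. The hypothesis on null vectors only says that no congruence creates an identically zero row in \eqref{P}.

We now turn to earlier work. Theorem A goes back to \cite{P17}, and our proofs use it. Normal forms have since been found for positive gaps in two variables \cite{P18}, for weak infeasibility \cite{PT}, and for the failure of strict complementarity \cite{P26}. Each of these describes one instance at a time.

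Among papers that vary the data, the closest are the following. Schurr, Tits and O'Leary \cite{STO} characterize the constraint maps whose duality gap is zero for all $B$ and $c$, and show that this property is generic. Theorem \ref{thm-all} shows how different the picture is when dual attainment is required. Tun\c{c}el and Wolkowicz \cite{TW} give a sufficient condition for some $B$ and $c$ to produce a positive gap. For $B=0$, Jiang and Sturmfels \cite{JS} show that the Zariski closure of the bad subspaces is a union of coisotropic hypersurfaces, from which the Chow forms are absent. The second alternative in (c) can be viewed as a pointwise counterpart of this absence. To our knowledge, the three characterizations above are new.

We borrow two ideas from the study of low rank solutions. The bound $\tau(s)\le m$ comes from the usual count for extreme matrices \cite{P98}. The end of the proof of Lemma \ref{lem-ray} adapts Barvinok's idea \cite{B} of comparing the boundary of a spectrahedron with a projective space.

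Section \ref{sec-proofs} proves the theorems. The plan is to replace the search over right hand sides by a search for one pair of matrices, and then to show that such a pair can rarely be avoided. Section \ref{sec-closed} treats linear images of the semidefinite cone, and Section \ref{sec-end} discusses the limits of the results.

\subsection{Notation and preliminaries}

We write $\sym n$ for the symmetric matrices of order $n$, $\psd n$ for the psd ones, $\N(\cdot)$ for the nullspace, and $\A(x)=\sum_i x_iA_i$. For a subspace $W\subseteq\rad n$, we let $V|_W$ be the restriction of the bilinear form $V$ to $W$, and $L|_W=\{V|_W:V\in L\}$. The behavior of \eqref{P} is unchanged by applying a congruence to all the data, or by adding an element of $L$ to $B$.

For feasible $B$, let $W(B)$ be the nullspace of a maximum rank slack. By averaging slacks, we see that it lies in the nullspace of every slack. With $W=W(B)$, the conditions of Theorem A read as follows.
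\begin{itemize}
\item $V\in L$ is excluded if $V|_W\succeq0$, and $w^TVw=0$, $Vw\ne0$ for some $w\in W$.
\item (G1) says that some psd matrix in $L^\perp$ has range $W$.
\item (G2) says that $VW=0$ whenever $V\in L$ and $V|_W=0$.
\end{itemize}

An \emph{exposing matrix} is a nonzero psd matrix $U\in L^\perp$. It \emph{exposes} a feasible $B$ if $U\bullet B=0$. In that case $US=0$ for every slack $S$, so $\R(U)\subseteq W(B)$. By the separation theorem,
\begin{equation}\label{gordan}
\text{a feasible $B$ fails Slater's condition}\iff\text{some matrix exposes $B$.}
\end{equation}

\begin{Definition}
An \emph{excluded pair} for $L$ consists of an exposing matrix $U$ and a matrix $V\in L$ with
\[
UVU=0,\qquad UV\neq0 .
\]
It is an excluded pair \emph{at $B$} if $U$ exposes $B$.
\end{Definition}

These notions are preserved when $V$ is replaced by $T^TVT$, $B$ by $T^TBT$, and $U$ by $T^{-1}UT^{-T}$.

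\section{Proofs and examples}\label{sec-proofs}

\subsection{From bad right hand sides to excluded pairs, and back}

\begin{Lemma}\label{lem-pair}
\begin{enumerate}
\item[(1)] If $(U,V)$ is an excluded pair and $B$ has a slack with nullspace $\R(U)$, then $B$ is bad.
\item[(2)] If there is an excluded pair at $B$, then $B$ is a limit of bad right hand sides.
\item[(3)] If $B$ is bad, then there is an excluded pair at $B$.
\item[(4)] Let $L=L'\oplus0$, let $U\succeq0$, and let $U'$ be the corresponding leading block of $U$. Then $(U,V'\oplus0)$ is an excluded pair for $L$ if and only if $(U',V')$ is one for $L'$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Here $U$ exposes $B$, so $W(B)=\R(U)$, and $V$ violates (G2).

(2) Let $(U,V)$ be the pair, $Z$ a slack of $B$, and $\Pi$ the orthogonal projector onto $\N(U)$. For $\epsilon>0$, the slack $Z+\epsilon\Pi$ of $B+\epsilon\Pi$ has nullspace $\R(U)$. Now use (1).

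(3) We use the block completion argument of \cite[Section 2.2.2]{P19}. Suppose there is no excluded pair at $B$. Let $Z$ be a maximum rank slack, and let $U$ be a psd matrix of maximum rank orthogonal to $L$ and $B$ (possibly $U=0$). We may assume $U=0\oplus I$ and $Z=Z_1\oplus0$. Every $V\in L$ with $V_{22}=0$ then has the form $F\oplus0$. Let $L_0$ be the space of these $F$.

Suppose $Z_1$ is singular. Since $Z$ has maximum rank, $Z_1+L_0$ contains no positive definite matrix. By \eqref{gordan}, some nonzero $Y\succeq0$ is orthogonal to $Z_1$ and $L_0$. The functional $V\mapsto Y\bullet V_{11}$ on $L$ vanishes when $V_{22}=0$, so it equals $-Y'\bullet V_{22}$ for some symmetric $Y'$. For large $\lambda$, the matrix $Y\oplus(Y'+\lambda I)$ exposes $B$ and has larger rank than $U$, a contradiction.

Thus $\R(U)=W(B)$. So (G1) and (G2) hold, and $B$ is good.

(4) Write $U=XX^T$ and $U'=X_1X_1^T$, where $X_1$ consists of the leading rows of $X$. For either pair, the two conditions in the definition say that $X_1^TV'X_1=0$ and $V'X_1\ne0$. Also, $U\in L^\perp$ if and only if $U'\in L'^\perp$.
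\end{proof}

\subsection{What if there is no excluded pair?}

The next lemma is the main step.

\begin{Lemma}\label{lem-ray}
Suppose a subspace $L\subseteq\sym n$ has no common null vector and no excluded pair. Then any two of its exposing matrices are proportional.
\end{Lemma}

\begin{proof}
No exposing matrix has rank one. Indeed, if $ww^T\in L^\perp$, then every $V\in L$ has $w^TVw=0$. Since $(ww^T,V)$ is not an excluded pair, $Vw=0$.

For an exposing matrix $U$, let $M(U)=\{N\in L^\perp:\R(N)\subseteq\R(U)\}$. If the lemma fails, then $\dim M(U)\ge2$ for the sum $U$ of two nonproportional exposing matrices. Among all exposing matrices with this property, choose one of least rank $p$. We may assume it is $J_p$.

View $M=M(J_p)$ as a subspace of $\sym p$. It contains $I$, and it is the orthogonal complement of the space $L'$ of leading $p\times p$ blocks of $L$. The space $L'$ has no excluded pair, since padding its $U$ with zeros would give one for $L$.

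Call $U\in M$ a \emph{boundary matrix} if it is psd, singular and nonzero. One example is $N-\lambda_{\min}(N)I$, for any nonscalar $N\in M$. A boundary matrix has nullity $d$ with $1\le d\le p-2$; in particular $p\ge3$. In an orthonormal basis adapted to $\R(U)\oplus\N(U)$, it has two properties:
\begin{itemize}
\item[(i)] the only elements of $M$ with range in $\R(U)$ are the multiples of $U$;
\item[(ii)] for every $G\in\rad{(p-d)\times d}$ there is an $E$ with $\bigl(\begin{smallmatrix}E&G\\G^T&0\end{smallmatrix}\bigr)\in M$.
\end{itemize}
Property (i) follows from the minimality of $p$. For (ii), note that $V\in L'$ and $V_{11}=0$ imply $V_{12}=0$. So the functional $V\mapsto2\operatorname{trace}(G^TV_{12})$ on $L'$ equals $-E\bullet V_{11}$ for some symmetric $E$.

By (i) and (ii), the elements of $M$ with zero trailing block form a space of dimension $1+d(p-d)$. This space does not contain $I$, so
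\begin{equation}\label{count}
\dim M\ge2+d(p-d),\qquad\text{with equality if }d=1.
\end{equation}

\emph{Step 1: $\dim M=p+1$, and every boundary matrix has nullity one.}
Take a boundary matrix $U$, and let $N$ be given by (ii) for a $G$ of rank one. For small $\epsilon>0$, the leading block of $U+\epsilon N$ is positive definite. Its Schur complement
\[
-\epsilon^2G^T(U_{11}+\epsilon E)^{-1}G
\]
is negative semidefinite of rank one. So $U+\epsilon N$ has exactly one negative eigenvalue $\lambda$, and $U+\epsilon N-\lambda I$ is a boundary matrix of nullity one. By \eqref{count}, $\dim M=p+1$. For an arbitrary boundary matrix, \eqref{count} now reads $(d-1)(p-d-1)\le0$, so $d=1$.

\emph{Step 2: every unit vector of $\rad p$ is a null vector of a boundary matrix.}
The set $\Omega$ of such vectors is nonempty. It is closed, because we can normalize boundary matrices to have trace one.

To see that it is open, let $v\in\Omega$ be a null vector of the boundary matrix $U$. Let $M_1$ be a complement of $\lin(U)$ in $M$. By (i) and Step 1, $N\mapsto Nv$ is an isomorphism from $M_1$ onto $\rad p$. So for $v'$ near $v$ there is $N\in M_1$ with $(U+N)v'=0$, and $N\to0$ as $v'\to v$. Then $U+N$ still has $p-1$ positive eigenvalues, so it is a boundary matrix. Since the unit sphere is connected, it equals $\Omega$.

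\emph{Step 3: a contradiction.}
Let $\mu$ be the least positive eigenvalue of a boundary matrix $U$. Then $U-\mu I\in M$ is singular and has exactly one negative eigenvalue. By Step 2 it shares a null vector with a boundary matrix, and by (i) and Step 1 it is a multiple of that matrix. But such a multiple has either $0$ or $p-1\ge2$ negative eigenvalues.
\end{proof}

Call a feasible $B$ \emph{tight} if it is good, $W=W(B)$ is nonzero, and
\[
\dim L|_W=\tau(\dim W)-1.
\]
For such a $B$, the space $L|_W$ is a hyperplane. So the matrix exposing $B$ is unique up to scaling, and by (G1) its range is $W$.

\begin{Lemma}\label{lem-tight}
Suppose $B$ is feasible and $A_1,\dots,A_m,B$ have no common null vector. There is no excluded pair at $B$ if and only if $B$ satisfies Slater's condition or is tight. In the latter case $\dim W(B)\ge2$.
\end{Lemma}

\begin{proof}
The ``if'' part follows from \eqref{gordan} in the first case, and from (G2) and the uniqueness just noted in the second.

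Conversely, suppose there is no excluded pair at $B$, and $W=W(B)\neq0$. By Lemma \ref{lem-pair}(3), $B$ is good, so some exposing matrix $U$ has range $W$. Let $Z$ be a maximum rank slack. The space $L+\lin(Z)$ has no common null vector. It has no excluded pair either: such a pair $(U',V+\lambda Z)$ has $U'Z=0$, so $(U',V)$ would be an excluded pair at $B$.

If $N\in L^\perp$ has range in $W$, then both $U$ and $U+\epsilon N$ are exposing matrices of $L+\lin(Z)$ for small $\epsilon$. By Lemma \ref{lem-ray}, $N$ is a multiple of $U$. Hence $L|_W$ is a hyperplane, and $B$ is tight.

Finally, if $B$ is tight and $\dim W=1$, then $L|_W=0$. By (G2), $W$ is spanned by a common null vector of $L$ and $Z$, hence also of $B$. This contradicts the hypothesis.
\end{proof}

\subsection{Intervals and normal forms}

\begin{proof}[Proof of Theorem \ref{thm-interval}]
By Theorem A, the Endpoint condition says that $J_r$ or $J_t$ is bad. So we assume that both are good, and show that the interval contains a bad $B$ exactly when $h\le\tau(q)-2$.

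We first reduce to $t=n$. By (G1) and (G2) for $J_t$,
\[
V\in L,\ \ V_{33}\succeq0\quad\Longrightarrow\quad V\in L_t .
\]
Every $B$ in the interval has zero last block row and column. So all slacks of $B$ lie in $B+L_t$, and $W(B)$ contains the last $n-t$ coordinate vectors. Consequently all excluded matrices for $B$ lie in $L_t$ as well. By Theorem A, we may replace $L$ by $L_t$ and delete the last $n-t$ rows and columns without changing the behavior of any such $B$. We thus assume $t=n$.

Next, the interval contains a bad $B$ if and only if there is an excluded pair at $J_r$. Indeed, if $B$ is bad, then Lemma \ref{lem-pair}(3) gives a pair with $0\le U\bullet J_r\le U\bullet B=0$. Conversely, given a pair at $J_r$, the orthogonal projector onto $\N(U)$ lies in the interval, and it is bad by Lemma \ref{lem-pair}(1).

The common nullspace of $L$ and $J_r$ has dimension $n-r-q$. After a rotation of the last $n-r$ coordinates, we have $L=L'\oplus0$ with $L'\subseteq\sym{r+q}$. By Lemma \ref{lem-pair}(4), we may look for the excluded pair in $L'$.

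For $L'$, the matrix $J_r$ is still good and is still a maximum rank slack of itself. It shares no null vector with $L'$. Its nullspace $W$ has dimension $q$, and $\dim L'|_W=h$. By Lemma \ref{lem-tight}, there is no excluded pair at $J_r$ exactly when $q=0$ or $h=\tau(q)-1$. Since (G1) gives $h\le\tau(q)-1$ whenever $q>0$, the theorem follows.
\end{proof}

\begin{Example}[Example \ref{ex2} continued]
With $r=1$ and $t=3$, both endpoints are good and $h=q=2$, so the Dimension condition fails. Now delete the variable $x_3$. Both endpoints remain good, but $h=1$ and $q=2$, so a bad right hand side must appear. One is $I-\frac12ww^T$ with $w=(0,1,1)^T$, since $(ww^T,A_2)$ is now an excluded pair.
\end{Example}

\begin{proof}[Proof of Theorem \ref{thm-all}]
By Lemma \ref{lem-pair}(1) and (3), some right hand side is bad if and only if $L$ has an excluded pair.

\emph{The good form.} Suppose $L$ has no excluded pair. After a congruence, $L=L'\oplus0$, where $L'$ has no common null vector and, by Lemma \ref{lem-pair}(4), no excluded pair. Apply Lemma \ref{lem-tight} to $L'$ and $B=0$. Under Slater's condition, a further congruence gives \eqref{good} with $q=0$.

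In the tight case, we may assume that the maximum rank slack is $J_r\in L'$ and the exposing matrix is $0\oplus I_q$. The trailing blocks of $L'$ then span $\T_q$. Take linear combinations so that the trailing blocks of $A_{k+1},\dots,A_m$ form a basis of $\T_q$ and the others vanish. By (G2), the off-diagonal blocks of $A_1,\dots,A_k$ vanish too. As $J_r$ has zero trailing block, it is a combination of $A_1,\dots,A_k$. This is \eqref{good}.

Conversely, assume \eqref{good}. By Lemma \ref{lem-pair}(4), we may delete the last block row and column. Every exposing matrix is then a multiple of $U=0\oplus I_q$. If $V\in L$ and $UVU=0$, then $V$ is a combination of $A_1,\dots,A_k$, so $UV=0$. Thus there is no excluded pair.

\emph{The bad form.} Let $(U,V)$ be an excluded pair in which $U$ has the least possible rank $s$. We may assume $U=0\oplus I_s$. Suppose that $0\oplus N\in L^\perp$ for some nonscalar $N\in\sym s$. Then
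\[
U_1=0\oplus(N-\lambda_{\min}(N)I),\qquad U_2=0\oplus(\lambda_{\max}(N)I-N)
\]
are exposing matrices of rank less than $s$, and $U_jVU_j=0$ for $j=1,2$. Their sum is a positive multiple of $U$, so $U_jV\ne0$ for some $j$. This contradicts the choice of $s$.

Hence the trailing blocks of $L$ span $\T_s$. Making $V$ the first matrix and eliminating as above gives \eqref{bad}, and $m=k+\tau(s)-1\ge\tau(s)$. Conversely, in \eqref{bad} the pair $(0\oplus I_s,A_1)$ is excluded, so $J_{n-s}$ is bad.
\end{proof}

\subsection{Small perturbations}

In this subsection we prove Theorem \ref{thm-local}, so the $A_i$ are linearly independent. Call a subspace $W\subseteq\rad n$ \emph{rigid} if
\[
m=\tau(\dim W)-1\qquad\text{and}\qquad\text{no nonzero $V\in L$ has }V|_W\succeq0.
\]
All rigid subspaces have the same dimension. By compactness, rigidity is an open condition among subspaces of that dimension.

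A space of symmetric matrices contains no nonzero psd matrix exactly when it is orthogonal to a positive definite one. So (c) says that $W(B)$ is zero or rigid. Also, $W(B)$ is rigid exactly when $B$ is tight and $V\mapsto V|_{W(B)}$ is injective on $L$.

\subsubsection{Perturbing all the data}

\emph{Proof that (c) implies (b).}
Suppose badly behaved systems $\A_j(x)\preceq B_j$ converge to \eqref{P}. By Lemma \ref{lem-pair}(3), the $j$th system has an excluded pair $(U_j,\A_j(x^j))$ at $B_j$, with $\operatorname{trace}U_j=1$ and $\|x^j\|=1$. A limit point $(U,x)$ has $x\neq0$ and $U\A(x)U=0$, and $U$ exposes $B$. So $W(B)\ne0$. If $W(B)$ were rigid, we would get $\R(U)=W(B)$ and then $\A(x)=0$, which is impossible. Thus (c) fails. \qed

\medskip
\emph{Proof that (b) implies (c).}
Assume that (b) holds and (c) fails. By Lemma \ref{lem-pair}(2), there is no excluded pair at $B$. We claim that there are a matrix $U$ exposing $B$ and a unit vector $x$ with $U\A(x)=0$. If $A_1,\dots,A_m,B$ have a common null vector $w$, take $U=ww^T$ and any $x$. Otherwise $B$ is tight by Lemma \ref{lem-tight}. As $W(B)$ is not rigid, $\A(x)|_{W(B)}=0$ for some unit $x$, and (G2) proves the claim.

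Since $\A(x)\ne0$, the matrix $U$ is singular. Choose nonzero $u\in\N(U)$ and $w\in\R(U)$, and put
\begin{equation}\label{E}
E=uw^T+wu^T,\qquad\text{so that}\qquad U\bullet E=0,\quad UEU=0,\quad UE\ne0 .
\end{equation}
For $\epsilon>0$, let $A_i^\epsilon=A_i+\epsilon x_iE$. Then $(U,\A(x)+\epsilon E)$ is an excluded pair for the span of the $A_i^\epsilon$. Write $B=Z+\A(y)$ with $Z\succeq0$, and let $\Pi$ be the orthogonal projector onto $\N(U)$. By Lemma \ref{lem-pair}(1), the right hand side $Z+\epsilon\Pi+\sum_iy_iA_i^\epsilon$ is bad for the $A_i^\epsilon$. Letting $\epsilon\to0$ contradicts (b). \qed

\subsubsection{Perturbing only the right hand side}

Clearly (b) implies (a), so it remains to show that (a) implies (c) under the two extra hypotheses. Looking only at larger right hand sides is not enough, as the next example shows.

\begin{Example}
Let $L=\T_2\oplus\T_2$ and $B=I_2\oplus0$. Then $B$ is tight, so by Lemmas \ref{lem-tight} and \ref{lem-pair}(3) every $B'\succeq B$ is good. However, for $\epsilon>0$ and $0\ne H\in\T_2$, the matrices
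\[
B_\epsilon=\mat{I&\epsilon I\\ \epsilon I&\epsilon^2I},\qquad
U=\mat{\epsilon^2I&-\epsilon I\\-\epsilon I&I},\qquad
V=\mat{H&0\\0&-\epsilon^2H}
\]
satisfy Lemma \ref{lem-pair}(1). So $B_\epsilon$ is bad, and $B_\epsilon\to B$.
\end{Example}

\emph{Proof that (a) implies (c).}
Since the feasible set is bounded, $\A(x)\preceq0$ only for $x=0$. Hence if feasible right hand sides converge, then their feasible solutions stay bounded. In particular, the limit is feasible.

Let $\cO$ be the set of matrices that lie outside the closure of the bad right hand sides and share no null vector with $L$. It is open and invariant under adding elements of $L$, and by (a) it contains the given right hand side. By Lemmas \ref{lem-pair}(2) and \ref{lem-tight}, every feasible member of $\cO$ satisfies Slater's condition or is tight.

Suppose, for a contradiction, that $W=W(B)$ is not rigid for some tight $B\in\cO$. Choose such a $B$ with $q=\dim W$ as large as possible. By Lemma \ref{lem-tight}, $q\ge2$. We may assume that $B=J_{n-q}$ and that $U=0\oplus I_q$ exposes it. Put
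\[
L_0=\{V\in L:V|_W=0\},\qquad K=\bigcap_{F\in L_0}\N(F).
\]
Then $\dim L_0=m+1-\tau(q)>0$, so $K\ne\rad n$. By (G2), $W\subseteq K$.

\medskip
\emph{Claim 1. There is an open neighborhood $\cO'\subseteq\cO$ of $B$, invariant under adding elements of $L$, with the following property. For every tight $B'\in\cO'$, the space $W(B')$ is rigid or is a $q$-dimensional subspace of $K$.}

Let tight $B'\in\cO$ tend to $B$. By compactness and uniqueness, the matrix of trace $q$ that exposes $B'$ tends to $U$. So eventually $\dim W(B')\ge q$. If $W(B')$ is not rigid, then equality holds by the choice of $q$. In that case $W(B')$ is the range of an $n\times q$ matrix $X$ that tends to $\bigl(\begin{smallmatrix}0\\I\end{smallmatrix}\bigr)$. Project the columns of $X$ onto $K^\perp$ to get $X_\perp$. Then $X_\perp\to0$, and $FX=FX_\perp$ for all $F\in L_0$.

Fix a complement $L_1$ of $L_0$ in $L$. Below, the $\gamma_i$ are positive constants independent of $B'$. For $B'$ near $B$ we have $\|X^TVX\|\ge\gamma_1\|V\|$ for all $V\in L_1$. Since $B'$ is tight, $\dim X^TLX=\tau(q)-1=\dim L_1$. So for each $F\in L_0$ of norm one there is $V\in L_1$ with $X^T(F+V)X=0$, and
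\[
\|V\|\le\gamma_1^{-1}\|X_\perp^TFX_\perp\|.
\]
By (G2) for $B'$, we have $(F+V)X=0$. Therefore $\|FX_\perp\|=\|VX\|\le\gamma_2\|X_\perp\|^2$. On the other hand, by the definition of $K$, some such $F$ has $\|FX_\perp\|\ge\gamma_3\|X_\perp\|$. Thus $X_\perp=0$ for $B'$ in a small open neighborhood of $B$. Adding $L$ to this neighborhood gives $\cO'$.

\medskip
\emph{Claim 2. Every rigid subspace $W'$ satisfies $\dim(W'\cap K)\le q-2$.}

Write $\dim W'=q+d$. Since $\tau(q+d)=m+1>\tau(q)$, we have $d\ge1$ and
\[
\dim L_0=\tau(q+d)-\tau(q)=\tau(d)+dq .
\]
Suppose $W'\cap K$ contains a subspace $K'$ of dimension $q-1$. Each $F\in L_0$ induces a form on $W'/K'$, a space of dimension $d+1$. By rigidity, no nonzero $F$ induces a psd form. So $\dim L_0\le\tau(d+1)-1=\tau(d)+d$, which contradicts $q\ge2$.

\medskip
\emph{Claim 3. There are right hand sides $B_\epsilon\to B$ with $W(B_\epsilon)$ rigid.}

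Choose unit vectors $g\in K^\perp\subseteq W^\perp$ and $w\in W$. For $\epsilon>0$, consider the matrices
\[
B+\epsilon(gw^T+wg^T)+\lambda U .
\]
They are infeasible for $\lambda<0$, as the inner product with $U$ shows, and psd for $\lambda=\epsilon^2$. Let $B_\epsilon$ be the one with the least feasible $\lambda=\lambda_\epsilon$. Then $B_\epsilon\to B$, and by minimality $B_\epsilon$ fails Slater's condition. So for small $\epsilon$ it is tight, and Claim 1 applies.

Suppose $W(B_\epsilon)$ is a $q$-dimensional subspace of $K$, and let $U'$ expose $B_\epsilon$. Then $U'g=0$, so
\[
0=U'\bullet B_\epsilon=U'\bullet B+\lambda_\epsilon\,U'\bullet U .
\]
Both terms are nonnegative, so $W(B_\epsilon)=W$ and $\lambda_\epsilon=0$. A slack $B_\epsilon+V$ then annihilates $W$. Since $B_\epsilon|_W=0$, we get $V\in L_0$, so $Vw=0$. This gives $0=B_\epsilon w=\epsilon g$, a contradiction.

\medskip
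To finish, we deform a rigid subspace until it violates Claim 2. Along a subsequence, slacks of $B_\epsilon$ converge to a slack $S$ of $B$, and $W(B_\epsilon)$ converges to a subspace $W_*\subseteq\N(S)$ of the same dimension $s$. The normalized exposing matrices converge to $U$, so $W\subseteq W_*$. Fix a basis $w_1,\dots,w_s$ of $W_*$ whose first $q$ vectors span $W$.

Since $S\in\cO'$, there is $\delta>0$ with the following property. If $\|v_i-w_i\|<\delta$ for all $i$, then the $v_i$ are independent, and their span $W'$ is the nullspace of a psd matrix $Z'\in\cO'$. Indeed, we can take $Z'=\Pi(S+\eta I)\Pi$, where $\Pi$ is the orthogonal projector onto $W'^\perp$ and $\eta>0$ is small and fixed.

If $W'$ contains the range of an exposing matrix, then $Z'$ is tight and $W(Z')\subseteq W'$. If also $\dim(W'\cap K)<q$, then Claim 1 shows that $W(Z')$ is rigid, so it has dimension $s$ and equals $W'$. Thus, for such spans with $\dim(W'\cap K)<q$,
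\begin{equation}\label{clopen}
W'\text{ is rigid}\iff W'\text{ contains the range of an exposing matrix.}
\end{equation}
The left side is an open condition, and the right side is a closed one.

For a small $\epsilon$ in our subsequence, the rigid space $W(B_\epsilon)$ has a basis with $\|v_i-w_i\|<\delta$ for all $i$. Move $v_1$ to $w_1$ along a segment, then $v_2$ to $w_2$, and so on up to $v_{q-1}$. Suppose the span is rigid at the start of a move. By Claim 2, the span of the $s-1$ stationary vectors meets $K$ in dimension at most $q-2$. So throughout the move the whole span meets $K$ in dimension at most $q-1$, and by \eqref{clopen} it stays rigid.

We end with a rigid subspace containing $w_1,\dots,w_{q-1}\in K$. This contradicts Claim 2, and completes the proof of Theorem \ref{thm-local}. \qed

\subsection{Arbitrary intervals are hard}

\begin{Proposition}\label{prop-hard}
Given integer matrices $A_1,\dots,A_m$ and $B_1\succeq0$, it is NP-hard to decide whether there is a bad $B$ with $0\preceq B\preceq B_1$. This holds even if $0$ and $B_1$ are good.
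\end{Proposition}

\begin{proof}
We reduce from the NP-complete partition problem \cite{K}: given $\alpha\in\mathbb Z^a$ with $a\ge2$, is there $z\in\{\pm1\}^a$ with $\alpha^Tz=0$? Write the bilinear forms
\[
y_iz_j-y_jz_i\ \ (i<j),\qquad y_iz_i-y_1z_1\ \ (i\ge2),\qquad(\alpha^Ty)(\alpha^Tz)
\]
as $y^TC_1z,\dots,y^TC_kz$. They have a common zero with $y\ne0$ and $z\neq0$ exactly when the answer is yes.

Let $n=ak$, let $\pi(X)$ be the sum of the $k$ diagonal blocks of order $a$ of $X\in\sym n$, and let $L=\ker\pi$. Each $B\succeq0$ has the slack $\frac1kI_k\otimes\pi(B)$. If $\pi(B)\succ0$, then $B$ satisfies Slater's condition and is good. If $\pi(B)=0$, then the only slack is $0$, and $B$ is good by Theorem A.

In all other cases $B$ is bad. To see this, take $Y\succeq0$ with range $\N(\pi(B))$, and define $E$ from $Y$ as in \eqref{E}. Then Lemma \ref{lem-pair}(1) applies to the pair $(I_k\otimes Y,\ E\oplus(-E)\oplus0)$.

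Stack $C_1,\dots,C_k$ into an $n\times a$ matrix $C$, and set $B_1=CC^T$. The first group of forms ensures that $C$ is injective and $\pi(B_1)\succ0$. Every $B$ in the interval is a sum of matrices $Czz^TC^T$, and each such matrix with $\|z\|\le1$ lies in the interval. Finally,
\[
y^T\pi(Czz^TC^T)\,y=\sum_{l=1}^k(y^TC_lz)^2.
\]
So $\pi(B)$ is nonzero and singular for some $B$ in the interval exactly when the answer is yes.
\end{proof}

\section{When does a linear image of the semidefinite cone stay closed?}\label{sec-closed}

By \cite[Proposition 1]{P19}, the image of $\psd n$ under $Y\mapsto(A_1\bullet Y,\dots,A_m\bullet Y)$ is closed if and only if the right hand side $0$ is good. One more coordinate can destroy closedness: the image of $\psd2$ is closed under $Y\mapsto y_{11}$, but not under $Y\mapsto(y_{11},y_{12})$. We can now list the maps for which this never happens.

\begin{Corollary}
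The set $\{(A_1\bullet Y,\dots,A_m\bullet Y,\,C\bullet Y):Y\succeq0\}$ is closed for every $C\in\sym n$ if and only if $L$ contains a positive definite matrix, or $L$ is congruent to $\T_q\oplus0$ for some $0\le q\le n$.
\end{Corollary}

\begin{proof}
We must decide when $0$ is good for every space $L_C=L+\lin(C)$. If $L$ contains a positive definite matrix, then Slater's condition holds for each $L_C$.

Let $L=\T_q\oplus0$. This space has no nonzero psd matrix and, by the proof of Theorem \ref{thm-all}, no excluded pair. If $L_C$ has no nonzero psd matrix, then $0$ is good by Theorem A. Otherwise $L_C=L+\lin(Z)$ for some $Z\succeq0$. As in Lemma \ref{lem-tight}, an excluded pair for $L_C$ would give one for $L$. So $0$ is good again.

Conversely, suppose $0$ is good for every $L_C$. After a congruence, let $J_r$ be a maximum rank psd matrix in $L$, and suppose $r<n$. Taking $C=0$, we get from (G1) an exposing matrix $U$ with range $\N(J_r)$. If $r>0$, take $C=E$ from \eqref{E}. Then $(U,C)$ is an excluded pair for $L_C$, and $0$ is bad by Lemma \ref{lem-pair}(1). So $r=0$.

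If $L$ had an excluded pair $(U',V)$, then the orthogonal projector $C$ onto $\N(U')$ would make $0$ bad for $L_C$ in the same way. So $L$ has the form \eqref{good}. Its first block is empty, because $L$ has no nonzero psd matrix. Thus $L$ is congruent to $\T_q\oplus0$.
\end{proof}

\section{Discussion and conclusion}\label{sec-end}

We extended the excluded matrix characterization from one right hand side to intervals, to all right hand sides, and to neighborhoods. In each case, good behavior without Slater's condition persists only if a certain space of blocks is a full hyperplane, apart from the effect of zero rows. We close with three comments.

\begin{itemize}
\item Neither extra hypothesis of Theorem \ref{thm-local} can be dropped. With $B=0$, both Example \ref{ex2} and the space $\T_2\oplus0\subseteq\sym3$ satisfy (a) and fail (c). The first has an unbounded feasible set, and the second has a common null vector. We have not characterized (a) without these hypotheses, except at $B=0$, where by scaling it is the property settled in Theorem \ref{thm-all}.

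\item Our theorems locate bad right hand sides, but in general they do not say which pathology occurs there. For bounded feasible sets this is easy to tell. Then $L^\perp$ contains a positive definite matrix and the dual is strictly feasible for every $c$, so the pathology is an unattained dual value with zero gap.

\item It matters that $B$ may change in all entries. If the $A_i$ are diagonal, then every feasible diagonal $B$ is good, although other right hand sides may be bad, as in Example \ref{ex1}. It would be interesting to know how much of the classification survives when $B$ must keep a prescribed block diagonal pattern.
\end{itemize}

\end{document}
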